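# Optimal Scaling of the Augmented System for Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative refinement for weighted least squares works with an augmented matrix that contains a free scaling factor $\alpha$. Björck found the best $\alpha$ for unit weights. We ask what the best $\alpha$ achieves for arbitrary weights. For $A\in\mathbb R^{m\times n}$ of full column rank with $m>n$, we prove that
$$\inf_{D}\ \max_{\alpha>0}\ \sigma_{\min}\begin{bmatrix}\alpha D^{-1}&A\\A^T&0\end{bmatrix}=\min_{S}\ \sigma_{\min}(A_S),$$
where $D$ ranges over the positive diagonal matrices and $A_S$ over the $n\times n$ submatrices of $A$. The common value is positive exactly when any $n$ rows of $A$ are independent. The identity follows from a bound, valid for each $D$, that controls the small singular values of the augmented matrix by the roots of an averaged characteristic polynomial. When the backward error of a low precision QR factorization is below the common value, we obtain the exact worst-case convergence factor, over all weights and in exact arithmetic, of refinement with the left QR preconditioner. For fixed weights and a Gaussian perturbation of $A$, we obtain a tail bound for the inverse that depends on neither $D$ nor $m$.

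## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, with $m>n$, and let $D=\operatorname{diag}(d_1,\dots,d_m)$ have positive diagonal entries. The minimizer $x$ of $\|D^{1/2}(Ax-b)\|_2$ and the weighted residual $y=D(b-Ax)$ satisfy
$$\widetilde A_\alpha\begin{bmatrix}\alpha^{-1}y\\x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad \widetilde A_\alpha=\begin{bmatrix}\alpha D^{-1}&A\\A^T&0\end{bmatrix},$$
for every $\alpha>0$. The choice of $\alpha$ does not affect $x$, but it does affect the inverse
$$\widetilde A_\alpha^{-1}=\begin{bmatrix}\alpha^{-1}Z&K^T\\K&-\alpha N\end{bmatrix},\qquad N=(A^TDA)^{-1},\quad K=NA^TD,\quad Z=D-DAK. \tag{1}$$
For $D=I$, Björck showed that the best choice is $\alpha=2^{-1/2}\sigma_{\min}(A)$; see [4] and [5, Sec. 2.5.3].

Carson and Oktay [8] carry this value over to weighted problems. They precondition $\widetilde A_\alpha$ by replacing $A$ with the product of its low precision QR factors, following the unweighted method of [7]. Their bound for the preconditioned condition number contains the factor $\max(1,\|D\|_2,\|D^{-1}\|_2)$, and they ask for bounds free of the weights. Eigenvalue bounds for such inexact constraint preconditioners, also dependent on $D$, appear in [3].

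One block of (1) is well understood. Dikin [9], Stewart [17] and Todd [19] showed that the scaled pseudoinverse $K$ is bounded independently of $D$. Its supremum norm is the largest $\|A_S^{-1}\|_2$ over the nonsingular $n\times n$ submatrices $A_S$; see [2, 15], and [10] for extensions. Wei [20] studied its stability under perturbations of $A$, and Hough and Vavasis [13] gave a direct method whose error bound is independent of $D$.

The other two blocks of (1) are unbounded, and a change of $\alpha$ shrinks one only by enlarging the other. This leads us to study
$$\nu(A,D)=\min_{\alpha>0}\|\widetilde A_\alpha^{-1}\|_2 .$$
The minimum exists because $Z\ne0$ and $N\ne0$. We show that if every $A_S$ is nonsingular, the two unbounded blocks cost nothing in the worst case: $\sup_D\nu(A,D)=\sup_D\|K\|_2$. We are not aware of an earlier result of this kind.

Throughout, $\|\cdot\|$ is the 2-norm and $s_j(\cdot)$ is the $j$th *smallest* singular value. The letter $S$ ranges over the $n$-element subsets of $\{1,\dots,m\}$, and $A_S$ consists of the rows of $A$ indexed by $S$. We put
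$$d_S=\prod_{i\in S}d_i,\qquad \chi=\frac1{\min_S s_1(A_S)}\in(0,\infty],\qquad p_D(t)=\sum_S d_S\det(A_SA_S^T-tI).$$
Singular submatrices are included in the definition of $\chi$. Up to normalization, $p_D$ is the expected characteristic polynomial of $A_SA_S^T$ when $S$ is drawn with probability proportional to $d_S$.

Section 2 relates $\widetilde A_\alpha$ to the roots of $p_D$, and Section 3 deduces the minimax identity. Sections 4 and 5 apply these results to the preconditioner of [8] and to random matrices.

## 2 Inertia-Based Approach

Our argument uses the symmetric $m\times m$ matrix
$$X(t)=D^{1/2}(AA^T-tI)D^{1/2}.$$
Its eigenvalues count the small singular values of $\widetilde A_\alpha$, while its principal minors add up to $p_D(t)$.

### 2.1 Counting small singular values

Fix $\sigma>0$ and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $X=X(\sigma^2)$. Eliminating the $(2,2)$ block and scaling by $D^{1/2}$ gives the congruences
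$$\widetilde A_\alpha-\sigma I\ \sim\ (\alpha I+X/\sigma)\oplus(-\sigma I_n),\qquad \widetilde A_\alpha+\sigma I\ \sim\ (\alpha I-X/\sigma)\oplus(\sigma I_n).$$
By Sylvester's law, $\widetilde A_\alpha$ has $n+\#\{i:\lambda_i<-\alpha\sigma\}$ eigenvalues below $\sigma$. Of these, $\#\{i:\lambda_i\ge\alpha\sigma\}$ are at most $-\sigma$. Hence
$$\#\{k:s_k(\widetilde A_\alpha)<\sigma\}=n+\#\{i:\lambda_i<-\alpha\sigma\}-\#\{i:\lambda_i\ge\alpha\sigma\}. \tag{2}$$
Since $X$ has at most $n$ positive eigenvalues, it follows that
$$s_1(\widetilde A_\alpha)\ge\sigma\quad\Longleftrightarrow\quad-\lambda_m\le\alpha\sigma\le\lambda_n. \tag{3}$$

### 2.2 The averaged characteristic polynomial

For an $m\times m$ matrix $Y$, let $e(Y)$ be the sum of its $n\times n$ principal minors. Then
$$e(Y-tI)=\frac{(-1)^{m-n}}{(m-n)!}\frac{d^{m-n}}{dt^{m-n}}\det(Y-tI). \tag{4}$$
The function $e$ is a hyperbolic polynomial in the sense of Gårding [11]. Blekherman, Dey, Shu and Sun [6] used it to constrain the spectra of matrices with positive semidefinite principal submatrices. We need the following standard property, whose proof is short.

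If $Y$ is real symmetric and $W$ is positive diagonal, then $t\mapsto e(Y-tW)$ has degree $n$ and only real roots. Indeed, for $\operatorname{Im}t<0$ all eigenvalues of $Y-tW$ lie in the open upper half-plane. By the Gauss–Lucas theorem, so do all zeros of the derivatives of its characteristic polynomial. Thus $e(Y-tW)\neq0$ by (4). The case $\operatorname{Im}t>0$ follows by conjugation.

Now $p_D(t)=e(X(t))=e(X(0)-tD)$, and $p_D(t)>0$ for $t\le0$. So $p_D$ has real roots
$$0<t_1\le\dots\le t_n.$$

To compare these roots with the submatrices, we use the interlacing argument of Marcus, Spielman and Srivastava [14]; see [1] for its version for random subsets. Let $f_0$ and $f_1$ be monic of degree $n$, and suppose that $f_\theta=(1-\theta)f_0+\theta f_1$ is real-rooted for all $\theta\in[0,1]$. Then the $j$th root of $f_\theta$ is at least the smaller of the $j$th roots of $f_0$ and $f_1$. Otherwise, by continuity, every point of some interval would be a root of $f_\theta$ for two values of $\theta$, and hence a root of $f_0$.

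As $d_1$ varies over $(0,\infty)$, the monic multiples of $p_D$ trace such a segment. Its endpoints retain only the sets $S$ that omit the index 1, or only those that contain it. We can therefore pass to one endpoint without increasing the $j$th root. Being a limit, that endpoint is still real-rooted for all positive values of the remaining weights.

Repeat this with $d_2,d_3,\dots$, skipping any index that lies in all or in none of the retained sets. A single set $S$ remains, and so
$$t_j\ge\min_S s_j(A_S)^2. \tag{5}$$

### 2.3 From the count to the roots

Fix $j$ and put $c=2j-1$. If $c>n$, then $\sup_\alpha s_c(\widetilde A_\alpha)=\infty$, because the count (2) equals $n$ for large $\alpha$.

Assume then that $c\le n$, so that $s_c(\widetilde A_\alpha)\le\|A\|$ for all $\alpha$. Choose $\sigma>\sup_\alpha s_c(\widetilde A_\alpha)$ with $p_D(\sigma^2)\ne0$. We will show that $t_j<\sigma^2$.

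The count (2) is at least $c$ for every $\alpha$. In other words,
$$\#\{i:\lambda_i\ge a\}\le n-c+\#\{i:\lambda_i<-a\}\qquad\text{for all }a>0. \tag{6}$$
Delete the $n-c$ largest eigenvalues of $X$, and call the others $\mu_1\ge\dots\ge\mu_\ell$, where $\ell=m-n+c$. If $\mu_i>0$, then all deleted eigenvalues are positive, and (6) with $a=\mu_i$ shows that at least $i$ of the $\mu$'s lie below $-\mu_i$. It follows that $\mu_i+\mu_{\ell+1-i}\le0$ for every $i$. Equivalently,
$$\mu_i\le\widehat\mu_i:=\tfrac12(\mu_i-\mu_{\ell+1-i}).$$

The numbers $\widehat\mu_i$ are symmetric about zero. So, with $g(t)=\prod_i(t-\widehat\mu_i)$, the derivative $g^{(m-n)}$ is a real-rooted odd polynomial of degree $2j-1$. Its $j$th root is zero.

Next, recall that the ordered roots of the derivative of a real-rooted polynomial are nondecreasing functions of the polynomial's roots. For distinct roots $z_i$, this follows by differentiating the equation $\sum_i(\xi-z_i)^{-1}=0$ for a critical point $\xi$. The general case follows by continuity.

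For large $R$, the ordered roots of $\det(X-tI)$ are at most those of $(1-t/R)^{n-c}g(t)$. The same therefore holds after $m-n$ differentiations. As $R\to\infty$, the differentiated comparison polynomial tends to $g^{(m-n)}$. By (4) and Hurwitz's theorem, $e(X-tI)$ has at least $j$ nonpositive roots. They are negative, since $e(X)=p_D(\sigma^2)\ne0$.

Finally, move $W$ along the segment from $I$ to $D$. The polynomial $e(X-tW)$ keeps degree $n$, real roots, and the nonzero constant term $e(X)$. No root can cross zero. Hence $e(X-tD)=p_D(\sigma^2+t)$ has at least $j$ negative roots, which means that $t_j<\sigma^2$. Letting $\sigma$ decrease to the supremum and using (5) gives our main result.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ have full column rank, with $m>n$. For every positive diagonal $D$ and every $1\le j\le n$,*
$$\sup_{\alpha>0}s_{2j-1}(\widetilde A_\alpha)\ \ge\ \sqrt{t_j}\ \ge\ \min_S s_j(A_S).$$

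In particular, suppose that each $A_S$ has at most $k$ singular values in $[0,\sigma]$. Then for any weights, some scaling leaves $\widetilde A_\alpha$ with at most $2k$ singular values in $[0,\sigma]$. This statement allows singular submatrices.

## 3 Optimal Scaling

Theorem 1 with $j=1$ gives $\nu(A,D)\le t_1^{-1/2}\le\chi$. For the converse, take the weights equal to $\kappa\ge1$ on a set $S$ and equal to $1$ elsewhere.

If $A_S$ is nonsingular, then $K$ tends to $A_S^{-1}$, padded with zero columns, as $\kappa\to\infty$. Since $\nu\ge\|K\|$ by (1), we obtain $\sup_D\nu\ge\|A_S^{-1}\|$.

If $A_S$ is singular, choose unit vectors $x$ and $y$ such that $A_Sx=0$, $A^Ty=0$, and $y$ is supported on $S$. Then
$$\widetilde A_\alpha\begin{bmatrix}y\\0\end{bmatrix}=\frac\alpha\kappa\begin{bmatrix}y\\0\end{bmatrix},\qquad \widetilde A_\alpha\begin{bmatrix}-Ax/\alpha\\x\end{bmatrix}=-\frac1\alpha\begin{bmatrix}0\\A^TAx\end{bmatrix}.$$
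Thus $s_1(\widetilde A_\alpha)\le\min(\alpha/\kappa,\|A\|^2/\alpha)\le\|A\|/\sqrt\kappa$ for every $\alpha$.

The growth is never faster than this square root. For an arbitrary $D$, put $\kappa=\kappa_2(D)$, $\sigma=s_1(A)/\sqrt{1+\kappa}$ and $\alpha=d_{\max}\sigma$. The Courant–Fischer theorem gives
$$\lambda_m\ge-d_{\max}\sigma^2=-\alpha\sigma,\qquad \lambda_n\ge d_{\min}\bigl(s_1(A)^2-\sigma^2\bigr)=\alpha\sigma,$$
so (3) applies. For $D=I$, this $\alpha$ is Björck's. We have proved the following.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ have full column rank, with $m>n$. Then*
$$\sup_D\nu(A,D)=\chi.$$
*Moreover, $\nu(A,D)\le\sqrt{1+\kappa_2(D)}/s_1(A)$ for every $D$. If some $A_S$ is singular, then for every $\kappa\ge1$ there is a $D$ with $\kappa_2(D)=\kappa$ and $\nu(A,D)\ge\sqrt\kappa/\|A\|$.*

### 3.1 Choice of $\alpha$

By (3), an optimal scaling is $\alpha=\lambda_n/\sigma$, where $\sigma$ is the largest number for which $X(\sigma^2)$ satisfies $\lambda_n+\lambda_m\ge0$. A nearly optimal scaling has a closed form. Let
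$$\alpha_0=\sqrt{\|Z\|/\|N\|},\qquad \eta=\max\Bigl(\|K\|,\sqrt{\|Z\|\,\|N\|}\Bigr),\qquad\varphi=\tfrac12(1+\sqrt5).$$
The matrices $Z$ and $N$ are positive semidefinite, so
$$\begin{bmatrix}0&K^T\\K&-\eta I\end{bmatrix}\preceq\widetilde A_{\alpha_0}^{-1}\preceq\begin{bmatrix}\eta I&K^T\\K&0\end{bmatrix}.$$
Both outer matrices have norm at most $\varphi\eta$. Together with (1), this gives
$$\eta\le\nu\le\|\widetilde A_{\alpha_0}^{-1}\|\le\varphi\eta. \tag{7}$$

To see the size of $\alpha_0$, order the weights so that $d_1\ge\dots\ge d_m$, and suppose that the first $n$ rows form a nonsingular matrix $A_1$. We have
$$\|N\|=\max_{x\ne0}\frac{\|x\|^2}{x^TA^TDAx},\qquad \|Z\|=\max_{y\ne0,\ A^Ty=0}\frac{\|y\|^2}{y^TD^{-1}y}.$$
For lower bounds, take $x$ orthogonal to the first $n-1$ rows and $y$ supported on the first $n+1$ rows. For upper bounds, keep only the first $n$ terms of the first denominator and the last $m-n$ terms of the second. The result is
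$$\frac1{d_n\|A\|^2}\le\|N\|\le\frac{\|A_1^{-1}\|^2}{d_n},\qquad d_{n+1}\le\|Z\|\le d_{n+1}\|AA_1^{-1}\|^2 .$$
Hence $\alpha_0$ equals $\sqrt{d_nd_{n+1}}$ up to factors depending only on $\|A\|$ and $\|A_1^{-1}\|$. The scaling should follow the $n$th and $(n+1)$st largest weights, and not the extreme ones.

### 3.2 The condition number

Even at an optimal $\alpha$, small weights can make $\|\widetilde A_\alpha\|$ large. A diagonal equilibration removes this effect. Write $\widetilde A_\alpha=H+J$, where $H$ is the diagonal part, and let $\Omega=I+H/\|A\|$. Then $\|\Omega^{-1/2}\widetilde A_\alpha\Omega^{-1/2}\|\le2\|A\|$. The inverse of this matrix is symmetric and similar to
$$\widetilde A_\alpha^{-1}\Omega=\widetilde A_\alpha^{-1}+(I-\widetilde A_\alpha^{-1}J)/\|A\|.$$
At an optimal $\alpha$ the right-hand side has norm at most $3\nu$, since $\nu\ge\|K\|\ge1/\|A\|$. Therefore
$$\kappa_2(\Omega^{-1/2}\widetilde A_\alpha\Omega^{-1/2})\le6\|A\|\,\nu\le6\|A\|\,\chi .$$

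## 4 Left QR Preconditioner

Suppose that a low precision factorization gives $Q\widehat R=A+E$ with $\|E\|\le\delta$. For Householder QR with unit roundoff $u_f$, one may take $\delta=O(mnu_f)\|A\|_F$ [12, Ch. 19]. The left preconditioner of [8] is
$$M_l=\widetilde A_\alpha+\widetilde E,\qquad\widetilde E=\begin{bmatrix}0&E\\E^T&0\end{bmatrix}.$$
We assume that residuals and solves with $M_l$ are exact. Each refinement step then multiplies the error by
$$T=I-M_l^{-1}\widetilde A_\alpha=(I+F)^{-1}F,\qquad F=\widetilde A_\alpha^{-1}\widetilde E.$$
A change of $\alpha$ acts on $T$ by a diagonal similarity. The worst-case convergence factor
$$\varrho(D,\delta)=\max_{\|E\|\le\delta}\rho(T),$$
where $\rho$ is the spectral radius, is thus independent of $\alpha$.

Let $\delta\nu<1$. At an optimal $\alpha$ we have $\|F\|\le\delta\nu$. This bounds both $\|T\|$ and $\kappa_2(M_l^{-1}\widetilde A_\alpha)=\kappa_2(I+F)$.

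For a lower bound, take $E=-\delta uv^T$ with unit vectors $u$ and $v$, and put
$$k=v^TKu,\qquad z=u^TZu,\qquad w=v^TNv.$$
By (1), the nonzero eigenvalues of $F$ are those of
$$-\delta\begin{bmatrix}k&-\alpha w\\z/\alpha&k\end{bmatrix},\qquad\text{namely}\qquad\mu=-\delta\bigl(k\pm i\sqrt{zw}\bigr).$$
The corresponding eigenvalues of $T$ are $\mu/(1+\mu)$.

Choose $u$ and $v$ to be leading singular vectors of $K$, or leading eigenvectors of $Z$ and $N$, so that $k\ge0$ and $k^2+zw\ge\eta^2$. Then $\operatorname{Re}\mu\le0$, and $|\mu|\ge\delta\nu/\varphi$ by (7). Hence
$$\rho(T)\ge\frac{|\mu|}{\sqrt{1+|\mu|^2}}\ge\frac{\delta\nu}{\sqrt{\varphi^2+1}}\ge\frac{\delta\nu}{2}.$$

If $\delta\chi<1$, we can instead take $k=\|K\|$ along a sequence of weights for which $\|K\|\to\chi$. Theorem 2 gives $|\mu|\le\delta\chi$, which forces $\mu\to-\delta\chi$. Thus $\sup_D\varrho(D,\delta)\ge\delta\chi/(1-\delta\chi)$.

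Finally, let $\delta<\sigma<\sqrt{t_j}$. Theorem 1 and Weyl's inequality give an $\alpha$ for which $s_{2j-1}(M_l)\ge\sigma-\delta$. We can then split $T=M_l^{-1}\widetilde E$ using the singular value decomposition of $M_l$. These observations prove the following.

**Theorem 3.** *Let $A$ be as in Theorem 1, and write $\nu=\nu(A,D)$.*

1. *If $\delta\nu<1$, then*
$$\frac{\delta\nu}2\le\varrho(D,\delta)\le\frac{\delta\nu}{1-\delta\nu}.$$
*At an optimal $\alpha$, every $E$ with $\|E\|\le\delta$ satisfies*
$$\|T\|\le\frac{\delta\nu}{1-\delta\nu},\qquad\kappa_2(M_l^{-1}\widetilde A_\alpha)\le\frac{1+\delta\nu}{1-\delta\nu}.$$

2. *If $\delta\chi<1$, then*
$$\sup_D\varrho(D,\delta)=\frac{\delta\chi}{1-\delta\chi}.$$

3. *If $\|E\|\le\delta<\sigma<\sqrt{t_j}$ and $A+E$ has full column rank, then for some $\alpha$ the matrix $T$ is the sum of a matrix of rank at most $2j-2$ and a matrix of norm at most $\delta/(\sigma-\delta)$.*

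Part 1 shows that $\nu$ plays the role that $\|A^{-1}\|$ plays in refinement for square systems. By part 2, one factorization of $A$ gives convergence for all weights when $\delta\chi<1/2$, and the constant $1/2$ cannot be increased.

The scaling can be taken from the computed factors. Replacing $A$ by $A+E$ changes $s_1(\widetilde A_\alpha)$ by at most $\delta$, so an $\alpha$ that is optimal for $Q\widehat R$ gives $s_1(\widetilde A_\alpha)\ge\nu^{-1}-2\delta$.

## 5 Random Matrices

The constant $\chi$ involves all $\binom mn$ submatrices and can be very large. For a particular $D$, Theorem 1 replaces this worst case by an average:
$$\nu^2\le\sum_{i=1}^n\frac1{t_i}=-\frac{p_D'(0)}{p_D(0)}=\operatorname{tr}\Gamma,\qquad \Gamma=\frac{\sum_Sd_S\operatorname{adj}(A_S^TA_S)}{\sum_Sd_S\det(A_S)^2}. \tag{8}$$
We estimate (8) by adapting the argument of Sankar, Spielman and Teng [16] for square matrices. Let $A=\bar A+\varepsilon G$, where $\bar A$ and $D$ are fixed and $G$ has independent standard normal entries.

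Let $W\succeq0$ have trace one and eigenvalues $w_i$, and let $z$ be Gaussian with identity covariance and any mean. For $\lambda\ge0$,
$$\mathbb E\,e^{-\lambda z^TWz/2}\le\prod_i(1+\lambda w_i)^{-1/2}\le(1+\lambda)^{-1/2}.$$
Markov's inequality with $1+\lambda=r^{-2}$ gives, for $0<r\le1$,
$$\mathbb P(z^TWz\le r^2)\le r\,e^{(1-r^2)/2}. \tag{9}$$
In particular, this probability is at most $\sqrt e\,r$ for every $r>0$.

Let $a$ be the first column of $A$. Cofactor expansion gives $\det A_S=c_S^Ta$, where $c_S\in\mathbb R^m$ depends only on the other columns. By the Cauchy–Binet formula, the $(1,1)$ entry of $\operatorname{adj}(A_S^TA_S)$ is $\|c_S\|^2$. Thus
$$\Gamma_{11}=\frac{\operatorname{tr}C}{a^TCa},\qquad C=\sum_Sd_Sc_Sc_S^T .$$
Condition on the other columns and apply (9). Multiplying $A$ on the right by an orthogonal matrix conjugates $\Gamma$ and preserves the law of the noise. So for every fixed $v\in\mathbb R^n$ and $\theta>0$,
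$$\mathbb P(v^T\Gamma v\ge\theta^2)\le\frac{\sqrt e\,\|v\|}{\varepsilon\theta}.$$

Now let $v$ be standard Gaussian and independent of $A$. Given $A$, inequality (9) with $r=1/3$ shows that $v^T\Gamma v\ge\operatorname{tr}\Gamma/9$ with probability at least $0.48$. Since $\mathbb E\|v\|\le\sqrt n$, we obtain
$$0.48\,\mathbb P(\operatorname{tr}\Gamma\ge\theta^2)\le\frac{3\sqrt{en}}{\varepsilon\theta}. \tag{10}$$

This estimate requires the weights to be chosen independently of $G$. For weights that may depend on the matrix, we use the higher singular values in Theorem 1. Szarek [18] proved that, for an absolute constant $C_0$, an $n\times n$ standard Gaussian matrix satisfies
$$\mathbb P(s_j\le\beta j/\sqrt n)\le(C_0\beta)^{j^2}\qquad(1\le j\le n,\ \beta>0).$$

Let $A=G$ and $m\ge2n$. Take $\beta=1/(eC_0)$ and $j=\bigl\lceil(2\log\binom mn)^{1/2}\bigr\rceil$. Since $\binom mn\ge2^n$, we have $j>\sqrt n$. If $2j-1\le n$, a union bound shows that $\min_Ss_j(A_S)>\beta$ except with probability
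$$\tbinom mn e^{-j^2}\le2^{-n}.$$
Theorem 1 then leaves at most $2j-2$ singular values below $\beta$. If $2j-1>n$, the same count follows from (2) with large $\alpha$. Together with (8), (10) and $\binom mn\le(em/n)^n$, this proves our last result.

**Theorem 4.** *Let $G$ be an $m\times n$ standard Gaussian matrix, with $m>n$.*

1. *For every fixed $\bar A$, every fixed positive diagonal $D$, and all $\varepsilon,\theta>0$,*
$$\mathbb P\bigl(\nu(\bar A+\varepsilon G,D)\ge\theta\bigr)\le\frac{11\sqrt n}{\varepsilon\theta}.$$

2. *There is an absolute constant $\beta>0$ with the following property. If $A=G$ and $m\ge2n$, then with probability at least $1-2^{-n}$, for every positive diagonal $D$ there is an $\alpha$ such that $\widetilde A_\alpha$ has at most $\sqrt{8n\log(em/n)}$ singular values below $\beta$.*

Up to the constant, part 1 is the bound of [16] for the inverse of a single $n\times n$ matrix. That case is also a limit of the present one, since $\nu\ge\|K\|$ and $\|K\|\to\|A_S^{-1}\|$ as the weights on $S$ grow.

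## 6 Examples

We give two examples that can be checked by hand.

**Equality in the root bound.** Let $A=(a_1,a_2)^T$. Then $\lambda_1+\lambda_2=\operatorname{tr}X(\sigma^2)=p_D(\sigma^2)$, so (3) gives
$$\nu^{-2}=t_1=\frac{d_1a_1^2+d_2a_2^2}{d_1+d_2}.$$
For $a_1=a_2=1$, the optimal scaling is $\alpha=\sqrt{d_1d_2}$. The eigenvalues of $\widetilde A_\alpha$ are then $-1$, $1$ and $\sqrt{d_1/d_2}+\sqrt{d_2/d_1}$, whatever the ratio of the weights.

**The index $2j-1$.** Let $D=I$. Let $A\in\mathbb R^{4\times2}$ have one zero row and three rows of length $\sqrt{2/3}$ at mutual angles of $120^\circ$. Its columns are orthonormal, and $\min_Ss_2(A_S)=\sqrt{2/3}$. The eigenvalues of $\widetilde A_\alpha$ are $\alpha$ and $\frac12(\alpha\pm\sqrt{\alpha^2+4})$, each with multiplicity two. Therefore
$$\max_\alpha s_2(\widetilde A_\alpha)=1/\sqrt2<\sqrt{2/3}.$$
So the index $2j-1$ in Theorem 1 cannot be lowered in general.

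## 7 Conclusion

Once $\alpha$ is adapted to the weights, the worst-case norm of the inverse augmented matrix is exactly that of the worst square subsystem. If any $n$ rows of $A$ are independent, the left QR preconditioner therefore has a sharp bound that is free of the weights. If some $n$ rows are dependent, as is common for sparse matrices, the worst-case inverse grows like $\kappa_2(D)^{1/2}$. Theorem 1 then limits the number of singular values responsible.

Our statements about refinement account for the error in the factorization only. We have not analyzed rounding errors in applying $M_l$ or in FGMRES, nor the block-diagonal preconditioner of [8]. Part 3 of Theorem 3 suggests deflating the few exceptional directions in the dependent case, and it remains open how to find them cheaply.

## References

[1] N. Anari and S. Oveis Gharan, The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP, arXiv:1412.1143.

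[2] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990).

[3] L. Bergamaschi, J. Gondzio, M. Venturin and G. Zilli, Inexact constraint preconditioners for linear systems arising in interior point methods, *Comput. Optim. Appl.* 36 (2007).

[4] Å. Björck, Iterative refinement of linear least squares solutions I, *BIT* 7 (1967).

[5] Å. Björck, *Numerical Methods for Least Squares Problems*, SIAM, 1996.

[6] G. Blekherman, S. S. Dey, K. Shu and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, arXiv:2012.04031.

[7] E. Carson, N. J. Higham and S. Pranesh, Three-precision GMRES-based iterative refinement for least squares problems, *SIAM J. Sci. Comput.* 42 (2020).

[8] E. Carson and E. Oktay, Mixed precision FGMRES-based iterative refinement for weighted least squares, arXiv:2401.03755.

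[9] I. I. Dikin, On the speed of an iterative process, *Upravlyaemye Sistemy* 12 (1974).

[10] A. Forsgren and G. Sporre, On weighted linear least-squares problems related to interior methods for convex quadratic programming, *SIAM J. Matrix Anal. Appl.* 23 (2001).

[11] L. Gårding, An inequality for hyperbolic polynomials, *J. Math. Mech.* 8 (1959).

[12] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[13] P. D. Hough and S. A. Vavasis, Complete orthogonal decomposition for weighted least squares, *SIAM J. Matrix Anal. Appl.* 18 (1997).

[14] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families I: bipartite Ramanujan graphs of all degrees, *Ann. of Math.* 182 (2015).

[15] D. P. O'Leary, On bounds for scaled projections and pseudoinverses, *Linear Algebra Appl.* 132 (1990).

[16] A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006).

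[17] G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112 (1989).

[18] S. J. Szarek, Condition numbers of random matrices, *J. Complexity* 7 (1991).

[19] M. J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Oper. Res.* 38 (1990).

[20] M. Wei, Equivalent formulae for the supremum and stability of weighted pseudoinverses, *Math. Comp.* 66 (1997).
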